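# A SHORT CONVERGENCE PROOF FOR ASYNCHRONOUS VALUE ITERATION WITH UNIFORMLY LIPSCHITZ INTERPOLATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yang et al. (2020) introduced an asynchronous value iteration algorithm for discounted Markov decision processes with a compact Euclidean state space and finitely many actions. Their main theorem states that it converges uniformly to the optimal value function with probability one. We give a short, complete proof that uses no stochastic approximation theory. It requires continuous rewards, a positive transition density depending continuously on the current state, uniformly Lipschitz interpolators, and learning rates tending to zero. All of these follow from the original assumptions. Convergence is uniform over the states whose neighborhoods all have positive volume, which make up the whole state space when it is the closure of an open set. An example shows that the original assumptions give no guarantee at other states.

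## 1 INTRODUCTION

The optimal value function of a discounted Markov decision process (MDP) is the fixed point of a contraction, and value iteration finds it by applying that contraction repeatedly. On a continuous state space only finitely many values can be stored, so the iteration must be combined with function approximation. When the values are also updated along a single simulated trajectory, the contraction property alone no longer settles convergence.

Several online methods handle this by sharing information among nearby states. Szepesvári and Smart (2004) combine Q-learning with interpolation, and Shah and Xie (2018) combine it with nearest neighbor regression. The adaptive asynchronous value iteration (AAVI) algorithm of Yang et al. (2020) stores an estimate at every visited state, averages later estimates into it using the shrinking balls of Baumert and Smith (2002), and interpolates the results.

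Yang et al. outline a convergence proof in three stages. They treat each stored estimate as a stochastic approximation recursion with bias and approximation errors, identify the limits at the interpolation states, and obtain uniform convergence by an argument modeled on Tsitsiklis (1994). For details they refer to a working paper on Q-learning. Q-learning algorithms of the same design have since been analyzed by Hu et al. (2024) and Yang et al. (2024). We have seen only the abstracts of these two papers, so our comparison rests on the 2020 outline.

In this paper, we prove the theorem without analyzing the limit of the averaging recursion. When a state first enters the interpolation, its value lies between two consecutive Bellman backups. Given a limit point $W$ of the approximators and a state $x$, we look at times when the approximator is near $W$ and the next two states both fall near $x$. The interpolated value then tends to $W(x)$, and both backups tend to the backup of $W$ at $x$. So $W$ solves the Bellman equation.

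The argument keeps the original assumption of uniformly Lipschitz interpolators and weakens the others. It needs no count of visits to shrinking balls, no bias estimate, no products of learning rates, and no induction over decreasing error levels. Its tools are the Arzelà–Ascoli theorem and Lévy's zero-one law. One qualification is implicit in the original statement and cannot be avoided: states with a neighborhood of zero volume must be excluded.

Two ideas in the proof are borrowed. Combining compactness with the exactness of a Lipschitz approximation at its latest trial point is familiar from cutting-plane methods (Kelley 1960; Girardeau et al. 2015). There, monotonicity keeps successive approximations close, and here vanishing learning rates do so. Our use of Lévy's law is the textbook argument that an event whose conditional probability is infinitely often bounded below must occur infinitely often (see, e.g., Durrett 2019).

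Section 2 fixes the setting. Section 3 recalls the algorithm and proves the theorem. Section 4 gives two examples that mark its scope, and Section 5 concludes.

## 2 PROBLEM SETTING

Consider an MDP with compact state space $S\subset\mathbb R^d$, finite action set $A$, bounded measurable reward $R(s,a)$, discount factor $\beta\in(0,1)$, and transition density $p(u|s,a)$ with respect to Lebesgue measure $\lambda$. Let $R_{\max}=\sup|R|$, let $D$ be the diameter of $S$, and let $B(x,r)$ be the open ball with center $x$ and radius $r$. Define

$$X=\{x\in S:\ \lambda(S\cap B(x,r))>0\text{ for all }r>0\}.$$

The set $X$ is compact. Moreover, $\lambda(S\setminus X)=0$, since $S\setminus X$ is covered by countably many relatively open null sets. If $S$ is the closure of its interior, then $X=S$, and the reader may keep this case in mind throughout.

Write $\|V\|=\sup_{x\in X}|V(x)|$, and let $C(X)$ be the separable Banach space of continuous functions on $X$ with this norm. We view continuous functions on $S$ as elements of $C(X)$ by restriction. The Bellman operator is

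$$(TV)(s)=\max_{a\in A}\Big[R(s,a)+\beta\int_X V(u)\,p(u|s,a)\,du\Big],\qquad s\in S.$$

For bounded measurable $V,W$ and every $s\in S$, the definition gives

$$|(TV)(s)|\le R_{\max}+\beta\|V\|,\qquad |(TV)(s)-(TW)(s)|\le\beta\|V-W\|. \tag{1}$$

As in Yang et al. (2020), the optimal value function $V^*$ is the bounded measurable solution of the Bellman equation $V^*=TV^*$.

## 3 ALGORITHM DESCRIPTION AND CONVERGENCE ANALYSIS

### 3.1 Algorithm Description

AAVI takes as input an initial state $s_0$, radii $r_t>0$, a learning rate function $f$, and a learning policy. We allow the policy to be randomized and to depend on the history. For $l\le t$, put

$$I_t(s_l)=\mathbf 1\{s_t\in B(s_l,r_t)\},\qquad N_t(s_l)=\sum_{j=l}^t I_j(s_l),\qquad \theta_{t,l}=f(N_t(s_l))\,I_t(s_l).$$

**Algorithm 1** (Yang et al. 2020). Set $V_0=0$. For $t=0,1,\ldots$:

1. Compute the backup $y_t=(TV_t)(s_t)$ and store $\tilde V_t(s_t)=y_t$.
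2. Update the earlier estimates by
$$\tilde V_t(s_l)=(1-\theta_{t,l})\,\tilde V_{t-1}(s_l)+\theta_{t,l}\,y_t,\qquad l<t. \tag{2}$$
3. Construct a continuous function $V_{t+1}$ on $S$ such that
$$V_{t+1}(s_l)=\tilde V_t(s_l),\qquad l<t. \tag{3}$$
4. Choose $a_t$ by the learning policy and draw $s_{t+1}\sim p(\cdot|s_t,a_t)$.

It makes no difference below whether (3) is also imposed for $l=t$. Because transitions have densities, with probability one (w.p.1) the visited states are distinct and $s_t\in X$ for all $t\ge1$.

For $t\ge1$, let $\mathcal F_t$ be the $\sigma$-field of the history just before $s_t$ is drawn. Then $V_t$ is $\mathcal F_t$-measurable, $s_t$ is $\mathcal F_{t+1}$-measurable, and the conditional density of $s_t$ given $\mathcal F_t$ is $p(\cdot|s_{t-1},a_{t-1})$.

### 3.2 Convergence Result

We use the following assumptions.

**Assumption 1** For each $a$, the function $R(\cdot,a)$ is continuous.

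**Assumption 2** The density $p$ is positive, and $s\mapsto\int_S g(u)p(u|s,a)\,du$ is continuous for each $a$ and each bounded measurable $g$.

**Assumption 3** W.p.1 there is an $L<\infty$, possibly depending on the sample path, such that every $V_t$ is $L$-Lipschitz on $S$.

**Assumption 4** The function $f$ takes values in $[0,1]$, and $f(i)\to0$ as $i\to\infty$.

Each follows from the assumption with the same number in Yang et al. (2020). Their first makes $R$ Lipschitz in the state. Their second includes $p>0$ and $|p(u|s,a)-p(u|s',a)|\le K_p(u)|s-s'|$ with $K_p$ integrable, which makes the integral in Assumption 2 Lipschitz in $s$. Their third is the same uniform Lipschitz condition. Their fourth includes $0<f(i)<1$ and $\sum_i f(i)^2<\infty$. We do not use their requirement $\sum_i f(i)=\infty$, or their fifth assumption, which restricts the radii.

Under Assumptions 1 and 2, $TW$ is continuous for every $W\in C(X)$.

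**Theorem 1** *Under Assumptions 1–4, for any learning policy and any radii,*

$$\lim_{t\to\infty}\ \sup_{s\in X}|V_t(s)-V^*(s)|=0\quad\text{w.p.1.}$$

*In particular, if $X=S$, then $V_t\to V^*$ uniformly on $S$ w.p.1.*

The only probabilistic step is the following lemma. It uses Lévy's zero-one law (Durrett 2019, Section 4.6): if $E\in\sigma(\bigcup_t\mathcal F_t)$, then $\mathsf P(E|\mathcal F_t)\to\mathbf 1_E$ w.p.1.

**Lemma 1** *Under Assumption 2, the following holds w.p.1. For every subsequential limit $W$ of $\{V_t\}$ in $C(X)$ and every $x\in X$, there is a subsequence along which $(V_t,s_t,s_{t+1})\to(W,x,x)$.*

*Proof.* Fix countable bases of nonempty open sets for $C(X)$ and for $X$, and take $G$ from the first and $U$ from the second. Since $\lambda(U)>0$, Assumption 2 and compactness give

$$q:=\min_{s,a}\int_U p(u|s,a)\,du>0.$$

Let $H_t=\{V_t\in G,\ s_t\in U,\ s_{t+1}\in U\}$ and $E_n=\bigcup_{t\ge n}H_t$. Conditioning first on $\mathcal F_{t+1}$ and then on $\mathcal F_t$, we obtain

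$$\mathsf P(E_n|\mathcal F_t)\ \ge\ \mathsf P(H_t|\mathcal F_t)\ \ge\ q^2\,\mathbf 1\{V_t\in G\},\qquad t\ge n\ge1.$$

As $t\to\infty$, the left side tends to $\mathbf 1_{E_n}$ w.p.1. Hence, outside a null set, if $V_t\in G$ infinitely often, then every $E_n$ occurs, that is, $H_t$ occurs infinitely often. Discard these null sets for the countably many pairs $(G,U)$. The subsequence is then obtained by letting $G$ and $U$ run through basic neighborhoods shrinking to $W$ and $x$. □

*Proof of Theorem 1.* Fix a sample path on which Assumption 3 and the conclusion of Lemma 1 hold, and on which $s_t\in X$ for $t\ge1$.

*Step 1: the sequence $\{V_t\}$ is relatively compact.* Let

$$M=\max\Big\{\|V_1\|,\ \frac{R_{\max}+LD}{1-\beta}\Big\}.$$

Suppose that $\|V_j\|\le M$ for all $j\le t$, as is true for $t=1$. By (1), $|y_j|\le R_{\max}+\beta M\le M-LD$ for $j\le t$. The stored values $\tilde V_t(s_l)$ are convex combinations of these backups, so they obey the same bound. Since $V_{t+1}$ is $L$-Lipschitz and equals $\tilde V_t(s_0)$ at $s_0$, we get $\|V_{t+1}\|\le M$.

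By induction, $M$ bounds all the norms $\|V_t\|$, all backups, and all stored values. By the Arzelà–Ascoli theorem, a bounded sequence of $L$-Lipschitz functions is relatively compact in $C(X)$.

*Step 2: $\|V_{t+1}-V_t\|\to0$.* Fix $l$. The count $N_t(s_l)$ increases by one whenever $\theta_{t,l}\ne0$, so Assumption 4 gives $\theta_{t,l}\to0$ as $t\to\infty$. By (2) and (3), for $t\ge l+2$,

$$|V_{t+1}(s_l)-V_t(s_l)|\le2M\theta_{t,l}\to0.$$

Step 1 provides a subsequential limit of $\{V_t\}$, so by Lemma 1 every point of $X$ is a limit of visited states. For any $\varepsilon>0$, finitely many of the balls $B(s_l,\varepsilon)$ therefore cover $X$. The Lipschitz bound now gives $\limsup_t\|V_{t+1}-V_t\|\le2L\varepsilon$, and $\varepsilon$ is arbitrary.

*Step 3: every subsequential limit equals $V^*$ on $X$.* Equations (2) and (3), taken at iteration $t+1$ with $l=t$, say that

$$V_{t+2}(s_t)=(1-\theta_{t+1,t})\,(TV_t)(s_t)+\theta_{t+1,t}\,(TV_{t+1})(s_{t+1}). \tag{4}$$

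Let $W$ be a subsequential limit, let $x\in X$, and pass to the subsequence given by Lemma 1. By Step 2, $V_{t+1}$ and $V_{t+2}$ also converge to $W$ along it. The left side of (4) thus tends to $W(x)$. By (1) and the continuity of $TW$, both backups on the right tend to $(TW)(x)$, and so does their convex combination. Hence $W=TW$ on $X$, and

$$\|W-V^*\|=\|TW-TV^*\|\le\beta\|W-V^*\|.$$

Therefore $W=V^*$ on $X$. A relatively compact sequence with only one subsequential limit converges to it, which proves the theorem. □

By (1), the theorem also gives $TV_t\to V^*$ uniformly on all of $S$ w.p.1, whether or not $X=S$.

## 4 EXAMPLES

### 4.1 States with a Neighborhood of Zero Volume

We first show that $X$ cannot be enlarged in Theorem 1, even under the five original assumptions. Let $S$ be any compact set with $\lambda(S)>0$ and $X\ne S$, such as $[0,1]\cup\{2\}$. Take

$$R\equiv0,\qquad p\equiv1/\lambda(S),\qquad s_0\in X,\qquad f(i)=\frac1{i+1},\qquad r_t=(t+1)^{-1/(3d)}.$$

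Set $V_t(s)=\operatorname{dist}(s,X)$ for $t\ge1$. These functions vanish on $X$, so every backup and every stored value is zero. All visited states lie in $X$ w.p.1, so the $V_t$ are valid 1-Lipschitz interpolators.

All the assumptions of Yang et al. (2020) hold, including their condition that $r_t$ be nonincreasing and at least of order $t^{-\gamma}$ for some $\gamma\in(0,1/(2d))$. Yet $V^*\equiv0$, and $V_t(s)$ fails to converge to $V^*(s)$ at every $s\in S\setminus X$. The original statement is therefore valid exactly for the state spaces with $X=S$, and Theorem 1 proves it for all of them.

### 4.2 The Role of the Lipschitz Assumption

Theorem 1 asks little of $f$ and nothing of the radii, but these parameters still matter. Assumption 3 constrains the stored data as well as the interpolation scheme, and poor parameters can make it fail.

For instance, take $S=[0,1]$, $p\equiv1$, $R\equiv1$, and $f\equiv0$. Assumptions 1, 2, and 4 hold. However, $V_t(s_0)=1$ for all $t\ge2$, whereas $V^*\equiv1/(1-\beta)$. By Theorem 1, no interpolation scheme satisfies Assumption 3 in this example. As in Yang et al. (2020), that assumption is a hypothesis, and we do not verify it for any particular scheme.

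## 5 CONCLUSIONS

Under Assumptions 1–4, the approximators of AAVI are relatively compact, their increments vanish, and identity (4) forces every subsequential limit to solve the Bellman equation. This proves the theorem of Yang et al. (2020), with weaker hypotheses, on every state space for which it is true. The proof relies on uniformly Lipschitz interpolators and on the exact expectations in Algorithm 1, both of which belong to the original setting. It does not cover Q-learning variants in which each backup uses a single noisy transition.

## REFERENCES

Baumert, S., and R. L. Smith. 2002. "Pure Random Search for Noisy Objective Functions". Technical Report, Department of Industrial and Operations Engineering, University of Michigan, Ann Arbor.

Durrett, R. 2019. *Probability: Theory and Examples*. 5th ed. Cambridge: Cambridge University Press.

Girardeau, P., V. Leclère, and A. B. Philpott. 2015. "On the Convergence of Decomposition Methods for Multistage Stochastic Convex Programs". *Mathematics of Operations Research* 40(1):130–145.

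Hu, J., X. Yang, J.-Q. Hu, and Y. Peng. 2024. "A Q-Learning Algorithm for Markov Decision Processes with Continuous State Spaces". *Systems & Control Letters* 187:105782.

Kelley, J. E. 1960. "The Cutting-Plane Method for Solving Convex Programs". *Journal of the Society for Industrial and Applied Mathematics* 8(4):703–712.

Shah, D., and Q. Xie. 2018. "Q-Learning with Nearest Neighbors". In *Advances in Neural Information Processing Systems 31*. arXiv:1802.03900.

Szepesvári, C., and W. D. Smart. 2004. "Interpolation-Based Q-Learning". In *Proceedings of the Twenty-First International Conference on Machine Learning*.

Tsitsiklis, J. N. 1994. "Asynchronous Stochastic Approximation and Q-Learning". *Machine Learning* 16(3):185–202.

Yang, X., J. Hu, and J.-Q. Hu. 2024. "Relative Q-Learning for Average-Reward Markov Decision Processes with Continuous States". *IEEE Transactions on Automatic Control*.

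Yang, X., J. Hu, J.-Q. Hu, and Y. Peng. 2020. "Asynchronous Value Iteration for Markov Decision Processes with Continuous State Spaces". In *Proceedings of the 2020 Winter Simulation Conference*, edited by K.-H. Bae, B. Feng, S. Kim, S. Lazarova-Molnar, Z. Zheng, T. Roeder, and R. Thiesing. Piscataway, New Jersey: IEEE.
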